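\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}

\title{Retraining Sorts by Stable Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed model changes the outcomes on which it is later retrained. \citet{hardt2026} proved that normalized retraining still converges geometrically to a model-independent stable signal, however strong the feedback, when that feedback is a positive multiple of the deployed predictor. We extend this theorem beyond linear feedback. Outcomes may in addition respond to an item's displayed rank through an unknown nondecreasing function that changes every round. The retraining map is then not affine, can have infinitely many wrongly ordered fixed points, and cannot be made contractive by rescaling. We prove that, from any diffuse initialization, the same algorithm recovers the ranking of the stable signal, uniformly and geometrically, for Lipschitz responses of any strength. We also find the exact reach of the principle: a fixed response guarantees recovery on all nondegenerate instances if and only if it is absolutely continuous. For linear position bias we determine the number of rounds up to a constant factor. Finally, for nonlinear responses to the score itself, normalizing by the norm can fail, while normalizing by quantiles succeeds.
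\end{abstract}

\section{Introduction}

A recommender system predicts which items people will click, and people click on what it recommends. Each time the system is retrained, it learns partly from the items and partly from its own past output. Which of the two prevails?

The stable signal principle of \citet{hardt2026} gives an answer. Suppose that deploying a predictor $h$ produces outcomes with mean $\alpha f^*+\beta h$, where the stable signal $f^*$ does not depend on the model. If each retrained predictor is normalized before deployment, its angle to $f^*$ decays at rate $\beta/(\alpha+\beta)$, for all $\alpha>0$ and $\beta\ge0$. That paper closes by predicting that a platform whose clicks are nine parts display ranking and one part quality will end up ranking by quality.

The theorem does not cover this platform. An item's rank is a nonlinear function of all the scores, and it does not change when the predictor is rescaled. Neither regularization nor normalization therefore weakens the feedback. In fact the prediction is false without further hypotheses, because a wrong ranking can generate the very data that confirm it.

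We show that such rankings exist but are almost never reached. We keep the algorithm and the linear term, and we add an arbitrary nondecreasing, time-varying response $g_t$ to the displayed rank.

\begin{itemize}
\item We first characterize when the principle holds. Retraining recovers the ranking of $f^*$ if the responses are absolutely continuous, uniformly over rounds, and no set of positive mass starts in exactly reversed order. Every response that is not absolutely continuous fails on some such instance (Theorem~\ref{thm:characterization}).

\item Our main result is geometric convergence under Lipschitz responses of arbitrary strength, for every $\beta\ge0$. The bound is explicit and holds uniformly over items (Theorem~\ref{thm:main}).

\item For pure rank feedback with a smooth response, the time to halve the error is eventually linear in the ratio of feedback to signal. For a linear response this holds from the start and matches a lower bound (Theorem~\ref{thm:smooth} and Proposition~\ref{prop:lower}).

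\item When outcomes respond nonlinearly to the score, unit-norm deployment can lock in pure noise. Deploying quantiles restores convergence without knowledge of the response or its strength (Corollary~\ref{cor:quantile}).

\item In a random catalog of $n$ items, the errors that survive have quality gap $O(\log n/n)$ at any fixed feedback strength (Proposition~\ref{prop:finite}).
\end{itemize}

The rate does not come from a contraction. We show that a persistent ranking error determines a decreasing curve in the plane of quality and score, and that retraining pushes items away from this curve exponentially fast. The error can last only if the initial population was packed very tightly around the curve.

\subsection{Related work}

\citet{perdomo2020} introduced performative prediction and proved that retraining converges when the model's influence is weak. Beyond that regime, finding a stable model is PPAD-hard in general \citep{anagnostides2026}. Stable \emph{mixtures} of models can be found under arbitrary feedback \citep{farina2026a,farina2026b}. Stability alone does not settle our question, since wrongly ordered predictors can be exactly stable.

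The closest work is \citet{hardt2026}, whose setting and algorithm we adopt. Its extensions to operator-valued feedback and nonlinear links keep the retrained predictor affine in the deployed one. We generalize the feedback model of its global normalization theorem. We do not subsume its operator-valued theorem. When $g_t=0$, its argument also gives a better rate than ours under a weaker condition on the initialization.

\citet{analytis2019} study random processes on finitely many items whose increments depend on the current ranking, including an urn with additive quality and rank terms. They prove that the ranking settles and characterize its possible limits, which need not be ordered by quality. The first two steps in our proof of Theorem~\ref{thm:characterization} are deterministic continuum versions of those ideas. Our contribution is to identify which limit is selected, and how fast. Schemes that alternate a simple update with monotone rearrangement appear in \citet{brenier2013}. That random initialization avoids unstable fixed points is a familiar idea in optimization \citep{lee2016}, although we use no stable manifold theory. Learning-to-rank methods correct position bias by estimating it \citep{joachims2017}, whereas our learner makes no correction.

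\section{Preliminaries}

Let $\mu$ be a reference distribution on a set $\cX$ of items, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. All functions are measurable and defined everywhere, and $\|\cdot\|_\infty$ is the supremum norm. We write $|E|$ for the Lebesgue measure of $E\subseteq\R$. The \emph{rank} of an item under a predictor $h$ is
\[
r_h(x)=\mu\{w:h(w)\le h(x)\}.
\]
If the law of $h$ has no atoms, then $r_h$ is uniform on $[0,1]$. The stable signal is $f^*\in L^2(\mu)$, and $r^*=r_{f^*}$. In proofs we abbreviate $s=f^*$ and call it quality.

\paragraph{Normalized retraining.}
Deploying $h$ in round $t$ induces a distribution $D_t(h)$ over pairs $(X,Y)$. Its feature marginal is arbitrary, subject to having the same null sets as $\mu$. Starting from a nonzero $f_0\in L^2(\mu)$, the learner deploys $z_t=f_t/\|f_t\|$ and refits by population least squares. Thus $f_{t+1}(x)=\E_{D_t(z_t)}[Y\mid X=x]$. We write $r_t=r_{f_t}=r_{z_t}$.

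\paragraph{Initialization.}
Under linear feedback, the one excluded initial direction is $-f^*$. Under rank feedback we must also exclude local versions of it.

\begin{definition}
A measurable set $A\subseteq\cX$ is \emph{reversed} if $f^*(x)>f^*(y)$ implies $f_0(x)<f_0(y)$ for all $x,y\in A$. The instance $(\mu,f^*,f_0)$ is \emph{nondegenerate} if every reversed set is null.

For $1\le L\le M$, the instance is \emph{$(L,M)$-diffuse} if $f_0$ is bounded, $f^*$ takes values in $[0,1]$ and has density at most $L$, and the joint law of $(f^*,f_0)$ is at most $M\cdot(\mathrm{Leb}\otimes\nu)$ for some probability measure $\nu$ on $\R$.
\end{definition}

On a reversed set, $f^*$ is a nonincreasing function of $f_0$. Hence diffuse instances are nondegenerate. Level sets of $f^*$ are reversed, so nondegeneracy implies that $f^*$ has no atoms.

Suppose $f^*\in[0,1]$ has density at most $L$. Any bounded $f_0$ independent of $f^*$ is diffuse with $M=L$. An arbitrary $f_0\in[0,1]$ becomes diffuse with $M=L(1+1/\sigma)$ if we add to it, once, an independent feature uniform on $[0,\sigma]$.

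\paragraph{Monotone functions.}
We use two standard facts about a monotone function $c$ on $[a,b]$ \citep[Chapter~3]{folland1999}. First, $c$ is differentiable almost everywhere, and $\int_E|c'|$ is at most the mass that its Stieltjes measure gives to $E$. Second, for each $K>0$ there is an open set of measure at most $3|c(a)-c(b)|/K$ outside of which every $\theta\in[a,b]$ satisfies
\begin{equation}\label{eq:maximal}
|c(\theta')-c(\theta)|\le K|\theta'-\theta|\qquad\text{for all }\theta'\in[a,b].
\end{equation}
This is the uncentered Hardy--Littlewood maximal inequality for the Stieltjes measure.

\section{Normalized retraining recovers the stable ranking}

We consider the conditional mean
\[
\E_{D_t(h)}[Y\mid X]=\alpha f^*(X)+\beta h(X)+g_t(r_h(X)),
\]
where $\alpha>0$, $\beta\ge0$, and each $g_t\colon[0,1]\to\R$ is nondecreasing. The sequence $(g_t)$ is unknown to the learner and may be chosen with knowledge of the whole history. Normalized retraining becomes
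\begin{equation}\label{eq:update}
f_{t+1}=\alpha f^*+\beta z_t+g_t(r_t).
\end{equation}
The model of \citet[Section~5]{hardt2026} is the case $g_t=0$.

\begin{example}[Self-confirming rankings]
Let $\mu$ be uniform on $[0,1]$, let $f^*(x)=x$, and let $g_t(p)=\gamma p$ with $\gamma>\alpha$. Take $f_0(x)=a+b-x$ on an interval $[a,b]$ and $f_0(x)=x$ elsewhere. Then $\alpha x+\gamma f_0(x)$ orders the items as $f_0$ does, so $r_t=r_0$ for all $t$. Every interval thus gives a wrongly ordered fixed point. In particular, nondegeneracy cannot be dropped below.
\end{example}

We begin by rewriting the update as a moving average. Put $\bar g_t=g_t/\alpha$.

\begin{lemma}[Moving-average form]\label{lem:average}
On a nondegenerate instance, every $f_t$ is nonzero. For $t\ge1$ there are positive multiples $u_t$ of $f_t$, with $u_1=f_1/\alpha$, and numbers $\lambda_t\in(0,1]$ such that
\begin{equation}\label{eq:average}
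u_{t+1}=(1-\lambda_t)u_t+\lambda_t\bigl(s+\bar g_t(r_t)\bigr).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] For $t\ge0$, if $s(x)>s(y)$ and $f_t(x)\ge f_t(y)$, then $f_{t+1}(x)>f_{t+1}(y)$.
\item[(b)] We have $u_t=\phi_t(s,f_0)$, where $\phi_t(\theta,v)-\theta$ is nondecreasing in each argument. The distribution function $F_t$ of $u_t$ is continuous.
\item[(c)] The number $\lambda=\inf_t\lambda_t$ is positive. On an $(L,M)$-diffuse instance, $F_t$ is $M$-Lipschitz and $\lambda\ge\alpha/(\alpha+4M\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by comparing the three terms of \eqref{eq:update}. The representation in (b) holds for $t=1$ by \eqref{eq:update}. If it holds in round $t$, then
\begin{equation}\label{eq:slope}
s(x)>s(y),\quad f_0(x)\ge f_0(y)\quad\Longrightarrow\quad u_t(x)-u_t(y)\ge s(x)-s(y).
\end{equation}
So the level sets of $u_t$ are reversed, and hence null. Thus $F_t$ is continuous and $\|u_t\|>0$. Set
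\[
\lambda_t=\frac{\alpha}{\alpha+\beta/\|u_t\|},\qquad u_{t+1}=\frac{\lambda_t}{\alpha}f_{t+1}.
\]
This gives \eqref{eq:average}, and the representation continues with
\[
\phi_{t+1}-\theta=(1-\lambda_t)(\phi_t-\theta)+\lambda_t\bar g_t(F_t(\phi_t)).
\]
If $\inf_t\|u_t\|=0$, a subsequence of $(u_t)$ tends to zero on a set of full measure. By \eqref{eq:slope} that set is reversed, a contradiction. Hence $\lambda>0$. On a diffuse instance, $u_t$ has density at most $M$, because $\phi_t(\cdot,v)$ has slope at least one. Therefore $\|u_t\|\ge1/(\sqrt{12}M)\ge1/(4M)$.
\end{proof}

We call a function on $(0,1)$ absolutely continuous if it is so on every compact subinterval. For a fixed response $g$, define
\[
\bar f=\alpha f^*+g(r^*),\qquad z^*=\bar f/\|\bar f\|.
\]
The predictor $z^*$ is a strictly increasing function of $f^*$, and so it is a fixed point of normalized retraining. For $g=0$ it is the direction of $f^*$.

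\begin{theorem}[Absolute continuity characterizes recovery]\label{thm:characterization}
Let $\alpha>0$ and $\beta\ge0$.
\begin{enumerate}
\item[(i)] Suppose some absolutely continuous $G$ satisfies $g_t(p')-g_t(p)\le G(p')-G(p)$ for all $t$ and all $0<p<p'<1$. Then on every nondegenerate instance, $r_t\to r^*$ almost everywhere. If $g_t=g$ for all $t$, then also $\|z_t-z^*\|\to0$.
\item[(ii)] Suppose $g_t=g$ for all $t$, and $g$ is not absolutely continuous on $(0,1)$. Then there is a nondegenerate instance with $r_t=r_0$ for all $t$ and $\|r_0-r^*\|>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (i) in three steps.

\emph{Step 1: the ranks converge.} Since $s$ has no atoms,
\[
r_t(x)=\mu\{s<s(x),\ f_t\le f_t(x)\}+\mu\{s>s(x),\ f_t\le f_t(x)\}.
\]
By Lemma~\ref{lem:average}(a), the first term is nondecreasing in $t$ and the second is nonincreasing. So $r_t$ has a pointwise limit $r_\infty$, which is uniform on $[0,1]$. Discard the null set where $r_\infty\in\{0,1\}$.

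\emph{Step 2: quality is a function of the limiting rank.} We claim that
\[
r_\infty(x)<r_\infty(y)\quad\Longrightarrow\quad
\alpha s(x)+G(r_\infty(x))\le\alpha s(y)+G(r_\infty(y)).
\]
Indeed, $u_t(y)-u_t(x)$ is positive for all large $t$. If the inequality failed, then by \eqref{eq:average}, the continuity of $G$, and $\lambda>0$, this difference would eventually fall by a fixed amount in every round. That is impossible.

By the claim, $\Gamma(p)=\sup\{\alpha s(x)+G(r_\infty(x)):r_\infty(x)\le p\}$ is finite and nondecreasing on $(0,1)$. Furthermore, $\alpha s+G(r_\infty)=\Gamma(r_\infty)$ unless $r_\infty$ is one of the countably many jump points of $\Gamma$. Replace $\Gamma$ by its right-continuous version and put $U=\Gamma-G$. Then $\alpha s=U(r_\infty)$ almost everywhere.

\emph{Step 3: this function is increasing.} Suppose $U'<0$ on a set of positive measure. Let $E_n$ be the set of $p$ such that $U(p')\le U(p)-(p'-p)/n$ for all $p'\in(p,p+1/n)\cap(0,1)$. It is Borel, since by right-continuity it suffices to check rational $p'$. The sets $E_n$ cover $\{U'<0\}$. So some $E_n$ meets an interval of length less than $1/n$ in a set $E$ of positive measure, and $U$ is strictly decreasing on $E$.

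The set $A=\{r_\infty\in E,\ \alpha s=U(r_\infty)\}$ has mass $|E|>0$. If $x,y\in A$ and $s(x)>s(y)$, then $r_\infty(x)<r_\infty(y)$, and Lemma~\ref{lem:average}(a) forces $f_0(x)<f_0(y)$. Thus $A$ is reversed, a contradiction.

Hence $\Gamma'\ge G'$ almost everywhere, and for $p<p'$,
\[
\Gamma(p')-\Gamma(p)\ge\int_p^{p'}\Gamma'\ge\int_p^{p'}G'=G(p')-G(p).
\]
The last equality is where absolute continuity enters. So $U$ is nondecreasing. It is strictly increasing because $s$ has no atoms, and therefore $r_\infty=r^*$ almost everywhere.

If $g_t=g$, then $g$ is bounded and continuous on $(0,1)$, so $g(r_t)\to g(r^*)$ in norm. By \eqref{eq:average},
\begin{equation}\label{eq:direction}
\|\alpha u_{t+1}-\bar f\|\le(1-\lambda)\|\alpha u_t-\bar f\|+\|g(r_t)-g(r^*)\|.
\end{equation}
Thus $\alpha u_t\to\bar f\ne0$ and $z_t\to z^*$.

For (ii), there is a compact set $C\subset(0,1)$ with $|C|=0$ to which the Stieltjes measure $dg$ gives mass $m>0$. Let $\mu$ be Lebesgue measure on $\cX=[0,1]\setminus C$, and set
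\[
f_0(x)=x,\qquad \alpha f^*(x)=mx/2-dg(C\cap[0,x]).
\]
Then $\alpha f^*+g$ is strictly increasing on $\cX$. By induction so is every $f_t$, and $r_t(x)=x$. But $f^*$ is smaller near $1$ than near $0$, so $\|r_0-r^*\|>0$. Finally, $f^*$ is strictly increasing on each of the countably many components of $\cX$. A reversed set contains at most one point from each, so it is null.
\end{proof}

The obstacle to recovery is therefore singularity of the response, such as the jump caused by displaying only the top half of the items. The strength of the response plays no role.

\section{The ranking converges geometrically}

Call a pair $(x,y)$ \emph{inverted} in round $t$ if $f^*(x)>f^*(y)$ and $f_t(x)\le f_t(y)$. We measure error by the largest quality gap that is still misordered,
\[
\Delta_t=\sup\{f^*(x)-f^*(y):(x,y)\text{ is inverted in round }t\},
\]
with $\sup\emptyset=0$. By Lemma~\ref{lem:average}(a), a pair inverted in one round was inverted in all earlier rounds. So $\Delta_t$ is nonincreasing.

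\begin{theorem}[Geometric convergence under arbitrarily strong nonlinear feedback]\label{thm:main}
Let the instance be $(L,M)$-diffuse, let $\alpha>0$ and $\beta\ge0$, and let every $g_t$ be nondecreasing and $\gamma$-Lipschitz. Put $\kappa=\max\{1,L\gamma/\alpha\}$. Let $k$ be the least positive integer with
\[
\Bigl(\frac{4M\beta}{\alpha+4M\beta}\Bigr)^k\le\frac1{40\kappa},
\qquad\text{and let}\qquad
N=\bigl\lceil 2050\,k^2\kappa^2\log(eM/L)\bigr\rceil.
\]
Then for all $t\ge1$,
\[
\frac1L\|r_t-r^*\|_\infty\le\Delta_t\le\Bigl(1+\frac\beta\alpha\|z_0\|_\infty\Bigr)\,2^{-\lfloor(t-1)/N\rfloor}.
\]
If $g_t=g$ for all $t$, then $z_t\to z^*$ geometrically in norm.
\end{theorem}

Here $k\le\lceil(1+4M\beta/\alpha)\log(40\kappa)\rceil$, and $k=1$ when $\beta=0$.

\begin{proof}
The first inequality follows from
\[
\{s<s(x)-\Delta_t\}\subseteq\{u_t\le u_t(x)\}\subseteq\{s\le s(x)+\Delta_t\}.
\]
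The last assertion follows from the displayed bound and \eqref{eq:direction}. It remains to bound $\Delta_t$. Note that $\bar g_t$ is $(\kappa/L)$-Lipschitz and that $(1-\lambda)^k\le1/(40\kappa)$.

Suppose $\Delta_t\le H$ and $(x,y)$ is inverted in round $t$, with qualities $b=s(x)>a=s(y)$. The items scored between $x$ and $y$ satisfy
\begin{equation}\label{eq:window}
W_t:=\{u_t(x)\le u_t\le u_t(y)\}\ \subseteq\ S:=\{b-H\le s\le a+H\}.
\end{equation}
Hence $r_t(y)-r_t(x)=\mu(W_t)\le\mu(S)\le2LH$. Also $|s-\theta|\le H$ on $S$ for all $\theta\in[a,b]$.

Let $\Xi_t$ be the supremum of $u_t(y)-u_t(x)$ over inverted pairs. By \eqref{eq:average} and \eqref{eq:window},
\begin{equation}\label{eq:scoregap}
\Xi_{t+1}\le(1-\lambda_t)\Xi_t+2\lambda_t\kappa\Delta_t.
\end{equation}
Say that round $t$ is \emph{at scale $H$} if $\Delta_t\le H$ and $\Xi_t\le4\kappa H$. All later rounds are then at scale $H$ too. Round $1$ is at scale $1+\beta\|z_0\|_\infty/\alpha$, since $\Delta_1\le1$ and $\Xi_1\le\kappa+2\beta\|z_0\|_\infty/\alpha$. So it suffices to show that the scale halves within $N$ rounds.

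Let round $t_0\ge1$ be at scale $H$. Suppose $(x,y)$ is inverted in round $T=t_0+mk$, with $b-a\ge H/2$. We bound $m$ in four steps.

\emph{Step 1: trace a curve backward in time.} Write \eqref{eq:average} as $u_{t+1}=\psi_t(u_t)+\lambda_ts$, where
\[
\psi_t(c)=(1-\lambda_t)c+\lambda_t\bar g_t(F_t(c))
\]
is continuous and nondecreasing. We construct nonincreasing functions $c_t\colon[a,b]\to[u_t(x),u_t(y)]$, for $t_0\le t\le T$, with
\begin{equation}\label{eq:curve}
c_{t+1}(\theta)=\psi_t(c_t(\theta))+\lambda_t\theta.
\end{equation}
One can read $c_t(\theta)$ as the score of a hypothetical item of quality $\theta$ that ties with $x$ in round $T$.

Start with $c_T\equiv u_T(x)$. Given $c_{t+1}$, the function $c_{t+1}(\theta)-\lambda_t\theta$ is strictly decreasing, with values in
\[
[u_{t+1}(x)-\lambda_tb,\ u_{t+1}(y)-\lambda_ta]=[\psi_t(u_t(x)),\ \psi_t(u_t(y))].
\]
The intermediate value theorem provides $c_t(\theta)$. Any such choice is decreasing in $\theta$, because $\psi_t$ is nondecreasing.

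For an item $w$, define its position along the curve and its distance from the curve by
\[
\theta_t(w)=a+\bigl|\{\theta\in[a,b]:c_t(\theta)>u_t(w)\}\bigr|,\qquad d_t(w)=|s(w)-\theta_t(w)|.
\]
Thus $c_t(\theta)>u_t(w)$ for $\theta<\theta_t(w)$, and $c_t(\theta)\le u_t(w)$ for $\theta>\theta_t(w)$. In particular, $a<\theta_t(w)<b$ implies $w\in W_t\subseteq S$.

\emph{Step 2: the curve repels items.} Fix $w$ and write $\theta=\theta_t(w)$. We claim that $d_{t+1}(w)\ge d_t(w)$ always. We also claim that if $\theta\in[a+H/K,b-H/K]$ and $c_{t+1}$ satisfies \eqref{eq:maximal} at $\theta$, then
\begin{equation}\label{eq:repel}
d_{t+1}(w)\ge(1+\lambda_t/K)\,d_t(w).
\end{equation}

Both claims are trivial if $s(w)=\theta$. Suppose $s(w)>\theta$. If $\theta=b$, then $\theta_{t+1}(w)\le\theta$ automatically. Otherwise, for $\theta'$ slightly above $\theta$ we have $u_t(w)\ge c_t(\theta')$, and \eqref{eq:curve} gives
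\begin{equation}\label{eq:overtake}
u_{t+1}(w)\ge c_{t+1}(\theta')+\lambda_t(s(w)-\theta')>c_{t+1}(\theta').
\end{equation}
So $\theta_{t+1}(w)\le\theta'$. Letting $\theta'\downarrow\theta$ proves the first claim.

Under the additional hypotheses, $c_{t+1}$ is continuous at $\theta$, and \eqref{eq:overtake} yields $u_{t+1}(w)\ge c_{t+1}(\theta)+\lambda_td_t(w)$. Since $w\in S$, we have $d_t(w)\le H$, so the interval $(\theta-\lambda_td_t(w)/K,\theta]$ lies in $[a,b]$. By \eqref{eq:maximal}, $c_{t+1}<u_{t+1}(w)$ on this interval. Therefore $\theta_{t+1}(w)\le\theta-\lambda_td_t(w)/K$, which is \eqref{eq:repel}. If $s(w)<\theta$, take $\theta'\uparrow\theta$ and reverse the inequalities.

\emph{Step 3: many items are repelled.} Divide the rounds from $t_0$ to $T$ into $m$ blocks of $k$ updates, and consider the block starting at $t_1$. Set $K=64k\kappa$. The function $c_{t_1+1}+\dots+c_{t_1+k}$ is nonincreasing and falls by at most $4k\kappa H$. Wherever it satisfies \eqref{eq:maximal}, so does each summand. The maximal inequality thus gives a closed set $E\subseteq[a+H/K,b-H/K]$ with
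\[
|E|\ge\frac H2-\frac{2H}K-\frac{12k\kappa H}K\ge\frac H4,
\]
such that \eqref{eq:repel} holds whenever $t_1\le t<t_1+k$ and $\theta_t(w)\in E$.

Let $\rho_t=F_t\circ c_t$. Since $\mu\{\theta_t>\theta\}\le\rho_t(\theta)\le\mu\{\theta_t\ge\theta\}$, the law of $\theta_t$ on $(a,b)$ is the Stieltjes measure of $-\rho_t$. Hence
\[
\mu\{\theta_t\in E\}\ge\int_E|\rho_t'|.
\]
Taking difference quotients in \eqref{eq:curve} shows that, almost everywhere,
\[
1+|c_{t+1}'|\le(1-\lambda_t)(1+|c_t'|)+\frac\kappa L\lambda_t|\rho_t'|.
\]
Iterating over the block gives
\[
1\le\frac{1+|c_{t_1}'|}{40\kappa}+\frac\kappa L\sum_{t=t_1}^{t_1+k-1}\lambda_t|\rho_t'|.
\]
Now integrate over $E$ and use $\int_E(1+|c_{t_1}'|)\le H+4\kappa H\le5\kappa H$. The result is
\begin{equation}\label{eq:mass}
\sum_{t=t_1}^{t_1+k-1}\lambda_t\,\mu\{\theta_t\in E\}\ge\frac L\kappa\Bigl(\frac H4-\frac H8\Bigr)=\frac{LH}{8\kappa}.
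\end{equation}

\emph{Step 4: few items start near the curve.} Define the potential
\[
\Psi_t=\int_S\log\frac H{d_t}\,d\mu\ \ge0.
\]
The position $\theta_t$ is a nonincreasing function of $u_t=\phi_t(s,f_0)$. So for each fixed value of $f_0$, the difference $s-\theta_t$ increases in $s$ with slope at least one. Diffuseness then gives $\mu\{d_t\le\xi\}\le2M\xi$, and
\[
\Psi_{t_0}=\int_0^H\mu\bigl(S\cap\{d_{t_0}\le\xi\}\bigr)\frac{d\xi}\xi
\le\int_0^H\min\{2LH,2M\xi\}\frac{d\xi}\xi=2LH\log(eM/L).
\]
By Step 2, \eqref{eq:mass}, and $\log(1+\lambda_t/K)\ge\lambda_t/(2K)$, each block lowers the potential by at least $LH/(1024k\kappa^2)$. Therefore
\[
m\le2048\,k\kappa^2\log(eM/L).
\]

So after $\lfloor2048k\kappa^2\log(eM/L)\rfloor+1$ blocks we have $\Delta_t\le H/2$. After one more block, \eqref{eq:scoregap} gives $\Xi_t\le\kappa H+(1-\lambda)^k4\kappa H\le2\kappa H$. The scale has halved, and at most $N$ rounds have passed.
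\end{proof}

\begin{remark}[Regularization]
Geometric convergence also holds for the regularized iteration of \citet{hardt2026}, which here reads $f_{t+1}=(\alpha f^*+\beta f_t+g_t(r_t))/(1+\delta)$ with $1+\delta>\beta$. The functions $u_t=(1+\delta-\beta)f_t/\alpha$ satisfy \eqref{eq:average} with $\lambda_t=1-\beta/(1+\delta)$. For $t\ge1$ they are strictly increasing in $s$ and nondecreasing in $f_0$, and Lemma~\ref{lem:average}(a) is unchanged. The proof applies with the corresponding $k$ and initial scale.
\end{remark}

\subsection{The optimal rate for smooth responses}

Under linear feedback, the time to halve the error is proportional to the ratio of feedback to signal. Theorem~\ref{thm:main} pays the square of that ratio. For pure rank feedback with a smooth response, an entropy argument removes the loss.

\begin{theorem}[Linear dependence on feedback strength]\label{thm:smooth}
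In the setting of Theorem~\ref{thm:main}, let $\beta=0$. Suppose each $g_t$ is continuously differentiable, $g_t'>0$, and $\log g_t'$ is $\Lambda$-Lipschitz. There is an absolute constant $C$ such that, for $0<\varepsilon\le1$, we have $\Delta_t\le\varepsilon$ whenever
\[
t\ge C\log(eM/L)\Bigl(\kappa\log\frac2\varepsilon+\kappa^2\log(1+\Lambda L)\Bigr).
\]
For linear responses, $\Lambda=0$ and the second term vanishes.
\end{theorem}

\begin{proof}
Add to $\cX$ a null set of items realizing every pair $(s,f_0)\in[0,1]\times[\inf f_0,\sup f_0]$. This preserves the hypotheses and the scores of the original items, and it can only increase $\Delta_t$. By Theorem~\ref{thm:main}, we reach $\Delta_t\le\min\{1,1/(16\Lambda L)\}$ within $1+O(\kappa^2\log(eM/L)\log(1+\Lambda L))$ rounds.

So suppose that $t_0\ge1$, $\Delta_{t_0}\le H$, and $16\Lambda LH\le1$. Let $(x,y)$ be inverted in round $T>t_0$, with $b=s(x)$, $a=s(y)$, and $b-a\ge H/2$. It suffices to show that $T-t_0\le64\kappa\log(eM/L)$. Throughout, $u_{t+1}=s+\bar g_t(r_t)$.

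\emph{Step 1: a window that no item enters.} By Lemma~\ref{lem:average}(b), we may take $f_0(x)=\inf f_0$ and $f_0(y)=\sup f_0$. An item scored below $x$ then has quality below $b$, so it stays below $x$. Likewise, an item scored above $y$ stays above $y$. Hence the sets $W_t$ in \eqref{eq:window} decrease with $t$.

Put $I_t=[r_t(x),r_t(y)]$ and $\ell_t=|I_t|=\mu(W_t)\le2LH$. Let $\eta_t=1/\max_{I_t}\bar g_t'\ge L/\kappa$. Since $\Lambda\ell_t\le1/8$,
\begin{equation}\label{eq:twosided}
\frac1{2\eta_t}\le\bar g_t'\le\frac1{\eta_t}\qquad\text{on }I_t.
\end{equation}

\emph{Step 2: the sensitivity of rank to quality.} By induction, $\phi_t(\cdot,v)$ is Lipschitz with slope at least one. Let $J_t\ge0$ be the derivative of $\theta\mapsto F_t(\phi_t(\theta,v))$, evaluated at $(\theta,v)=(s,f_0)$. Integrating first in $\theta$ shows that, for every interval $I$,
\begin{equation}\label{eq:budget}
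\int_{\{r_t\in I\}}J_t\,d\mu\le M|I|.
\end{equation}
Preimages of null sets under $\phi_{t+1}(\cdot,v)$ are null, so the chain rule holds almost everywhere. On $W_t$ it gives
\begin{equation}\label{eq:chain}
J_{t+1}=F_{t+1}'(u_{t+1})\bigl(1+\bar g_t'(r_t)J_t\bigr)\ge A_t(J_t+\eta_t),
\qquad A_t:=F_{t+1}'(u_{t+1})\,\bar g_t'(r_t).
\end{equation}

\emph{Step 3: items in the window are stretched on average.} On $W_{t+1}$, the value $u_{t+1}-a$ lies between $\bar g_t(r_t(x))+b-a$ and $\bar g_t(r_t(y))$. So $\tilde r=\bar g_t^{-1}(u_{t+1}-a)$ ranges over a subinterval of $I_t$ of length at most $\ell_t-\eta_tH/2$. Under $\mu$ restricted to $W_{t+1}$, its density on that subinterval is $q(p)=F_{t+1}'(\bar g_t(p)+a)\,\bar g_t'(p)$, which is bounded and has total mass $\ell_{t+1}$. From $q\log q\ge q-1$ we get
\[
\int_{W_{t+1}}\log q(\tilde r)\,d\mu\ge\ell_{t+1}-\ell_t+\eta_tH/2.
\]
Moreover, $|\bar g_t(\tilde r)-\bar g_t(r_t)|=|s-a|\le H$, so $|\tilde r-r_t|\le2\eta_tH$ by \eqref{eq:twosided}. Hence $|\log A_t-\log q(\tilde r)|\le2\Lambda\eta_tH$. Using $\Lambda\ell_{t+1}\le1/8$, we conclude that
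\begin{equation}\label{eq:stretch}
\int_{W_{t+1}}\log A_t\,d\mu\ge\frac{\eta_tH}4-(\ell_t-\ell_{t+1}).
\end{equation}

\emph{Step 4: total stretching is bounded.} Let $\sigma_t=\sum_{j=t_0}^{t-1}\eta_j$ and $\sigma=\sigma_T$. Put $\Phi_t=\sigma_t\log(J_t/\sigma_t)$, with $\Phi_{t_0}=0$. Concavity of the logarithm gives $\sigma_{t+1}\log((J_t+\eta_t)/\sigma_{t+1})\ge\Phi_t$. By \eqref{eq:chain}, therefore, $\Phi_{t+1}\ge\Phi_t+\sigma_{t+1}\log A_t$ on $W_{t+1}$.

For $w\in W_{t_0}$, let $\tau(w)$ be the last round $t\le T$ with $w\in W_t$. Sum up to $\tau$ and apply \eqref{eq:stretch}, together with $\sum_t\sigma_{t+1}\eta_t\ge\sigma^2/2$:
\begin{equation}\label{eq:phi-lower}
\int_{W_{t_0}}\Phi_\tau\,d\mu\ge\frac{H\sigma^2}8-2LH\sigma.
\end{equation}

An item in $W_t\setminus W_{t+1}$ crosses $x$ or $y$, and its quality differs from theirs by at most $H$. By \eqref{eq:twosided}, its rank $r_t$ is within $2\eta_tH$ of an endpoint of $I_t$. Applying \eqref{eq:budget} to these end intervals, and to $I_T$ in round $T$, gives $\int_{W_{t_0}}J_\tau\,d\mu\le M(4H\sigma+2LH)$. The inequality $\log\xi\le\log(M/L)+\xi L/M$ now yields
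\[
\int_{W_{t_0}}\Phi_\tau\,d\mu\le2LH\sigma\log(M/L)+4LH\sigma+2L^2H.
\]
Comparing with \eqref{eq:phi-lower},
\[
\frac18\Bigl(\frac\sigma L\Bigr)^2\le\frac\sigma L\bigl(6+2\log(M/L)\bigr)+2.
\]
Hence $\sigma/L\le64\log(eM/L)$. Since $\sigma\ge(T-t_0)L/\kappa$, the claim follows.
\end{proof}

The linear dependence cannot be improved. The rate from the linear model reappears as a lower bound.

\begin{proposition}[Matching lower bound]\label{prop:lower}
Let $\beta=0$ and $g_t(p)=\gamma p$ with $\gamma>0$. Let $f^*$ and $f_0$ be independent and uniform on $[0,1]$. Then
\[
\|r_t-r^*\|\ge\frac1{\sqrt{2\pi e}}\Bigl(\frac\gamma{\alpha+\gamma}\Bigr)^t.
\]
\end{proposition}

\begin{proof}
Write $\mathsf h$ for differential entropy and $\mathsf I$ for mutual information. Since $r_t$ is uniform, $\mathsf I(r_t;s)=-\mathsf h(r_t\mid s)$, and this vanishes for $t=0$. The rank $r_{t+1}$ is a function of $f_{t+1}=\alpha s+\gamma r_t\in[0,\alpha+\gamma]$. Hence
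\[
\mathsf I(r_{t+1};s)\le\mathsf h(f_{t+1})-\mathsf h(f_{t+1}\mid s)\le\log(\alpha+\gamma)-\log\gamma+\mathsf I(r_t;s).
\]
Here $r^*=s$, and the Gaussian maximizes entropy at a given second moment. Therefore
\[
-t\log\frac{\alpha+\gamma}\gamma\le\mathsf h(r_t\mid s)\le\mathsf h(r_t-s)\le\frac12\log\bigl(2\pi e\|r_t-r^*\|^2\bigr).\qedhere
\]
\end{proof}

This instance has $L=M=1$. For $\gamma\ge\alpha$ and $\varepsilon\le1/10$, reaching rank error $\varepsilon$ on it thus takes $\Theta((\gamma/\alpha)\log(1/\varepsilon))$ rounds. The platform from the introduction is the case $\alpha=0.1$, $\gamma=0.9$.

\section{Quantile normalization handles nonlinear score feedback}

Suppose now that outcomes respond to the deployed score itself,
\begin{equation}\label{eq:score}
\E_{D_t(h)}[Y\mid X]=\alpha f^*(X)+g_t(h(X)),
\end{equation}
with $g_t\colon\R\to\R$ nondecreasing. Unit-norm deployment succeeds for a fixed linear response \citep{hardt2026}. It can fail once the response saturates.

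\begin{example}[Saturation locks in noise]
Let $f^*$ be uniform on $[0,1]$ and let $f_0$ be an independent uniform sign, so that the instance is $(1,1)$-diffuse. Let $g_t(c)=3\alpha\max\{-1,\min\{1,2c\}\}$. Deploying $z_0=f_0$ gives $f_1=\alpha(f^*+3f_0)$. Since $2\alpha\le|f_1|\le4\alpha$, we have $|z_1|\ge1/2$ everywhere. Thus $f_t=f_1$ for all $t\ge1$, and the initial sign outranks quality forever.
\end{example}

A ridge penalty exceeding the Lipschitz constant of the response would restore contraction, but choosing it requires a bound on that constant. A different normalization requires no such knowledge.

\begin{corollary}[Quantile normalization]\label{cor:quantile}
Under \eqref{eq:score}, suppose the learner deploys $r_t$ in place of $z_t$. Then the conclusions about $r_t$ and $\Delta_t$ in Theorems~\ref{thm:characterization}, \ref{thm:main}, and~\ref{thm:smooth} hold with $\beta=0$, under the respective hypotheses on the restrictions of $g_t$ to $[0,1]$. In particular, on a diffuse instance the ranking converges geometrically for every sequence of nondecreasing $\gamma$-Lipschitz responses, whatever the value of $\gamma$.
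\end{corollary}

\begin{proof}
Retraining gives $f_{t+1}=\alpha f^*+g_t(r_t)$, which is \eqref{eq:update} with $\beta=0$.
\end{proof}

\section{Finite catalogs}

With finitely many items, exact recovery can fail: two neighbors never swap if their quality gap is worth less than one position. In a random catalog, only errors of nearly this size survive.

\begin{proposition}[Lock-in is local]\label{prop:finite}
Draw $n$ items independently from an $(L,M)$-diffuse instance, and compute ranks under the uniform distribution on these items. Let $\beta=0$ and $0<\zeta<1$, and put
\[
j=\bigl\lceil\max\{2eM\gamma/\alpha,\ \log_2(nM/\zeta)\}\bigr\rceil.
\]
With probability at least $1-\zeta$, every sequence of nondecreasing $\gamma$-Lipschitz responses gives $\Delta_t\le j\gamma/(\alpha n)$ for all sufficiently large $t$.
\end{proposition}

\begin{proof}
The qualities are almost surely distinct. Lemma~\ref{lem:average}(a) uses only the update rule, so the ranking is eventually constant and has no ties. Moving up one position in this final ranking lowers quality by at most $\eta=\gamma/(\alpha n)$, since otherwise the two items would swap.

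Suppose $(x,y)$ is inverted in the final ranking, with gap greater than $j\eta$. Walk up from $x$ to $y$ and record the successive minima of quality. This produces items $x_0,\dots,x_j$ with $0<s(x_i)-s(x_{i+1})\le\eta$. Consecutive ones are inverted, so $f_0(x_0)<\dots<f_0(x_j)$. By diffuseness, a given ordered tuple of distinct items has both properties with probability at most $M^{j+1}\eta^j/(j+1)!$. A union bound over at most $n^{j+1}$ tuples bounds the failure probability by
\[
\frac{nM(M\gamma/\alpha)^j}{j!}\le nM\Bigl(\frac{eM\gamma}{\alpha j}\Bigr)^j\le nM2^{-j}\le\zeta.\qedhere
\]
\end{proof}

\section{Conclusion}

The stable signal principle does not depend on linear feedback. Under a nonlinear response to rank, the limiting predictor generally points in a different direction from the stable signal, yet it orders the items in the same way. Stronger feedback slows this process without stopping it. What can stop it is a singular response, or a set of positive mass that starts in exactly reversed order.

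Our results concern exact population retraining, and sampling noise remains to be analyzed. We also do not know whether the quadratic dependence on $\kappa$ in Theorem~\ref{thm:main} is necessary for rough, time-varying responses.

\end{document}
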